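\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Pardoux--Peng Theorem and Optimal Control for Caputo Stochastic Equations with a Scalar Terminal Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

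\begin{document}
\maketitle

\begin{abstract}
We prove a fractional analogue of the Pardoux--Peng theorem. Consider a scalar stochastic equation with left Caputo derivative of order $\alpha\in(\frac12,1)$ and Lipschitz generator. Every square-integrable terminal value is reached from exactly one initial value by exactly one adapted diffusion coefficient in a weighted $L^2$ space. The horizon and the Lipschitz constant are arbitrary, and the initial value is strictly increasing in the terminal value. Among scalar kernels with a power singularity of this order, such solvability holds if and only if the kernel is completely positive. The theorem extends to fractional evolution equations in $L^2$ spaces with a positive semigroup, a pointwise Lipschitz reaction term, one nonnegative noise profile and one prescribed nonnegative observation overlapping that profile. The full terminal state of a system cannot in general be prescribed. The proof rests on a martingale representation theorem with positive H\"older weights that need not be adapted. As applications we obtain a stochastic maximum principle for nonconvex control domains and solve a backward linear-quadratic problem with random coefficients.
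\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 60H20, 60G44, 34A08, 93E20, 49N10.

\section{Introduction}

Backward stochastic differential equations (BSDEs) entered control theory through the work of Bismut \cite{Bismut}. Their modern theory begins with the theorem of Pardoux and Peng \cite{PP}. If $\kappa$ is Lipschitz, then every square-integrable $\xi$ is the terminal value of $dx_t=\kappa(t,x_t,z_t)\,dt+z_t\,dB_t$ for exactly one initial value and one square-integrable adapted process $z$, whatever the horizon. Peng \cite{Peng94} related this to exact controllability; see also \cite{WYYY}. Dokuchaev and Zhou \cite{DZ} proved a stochastic maximum principle (SMP) for controlled BSDEs, and Lim and Zhou \cite{LZ} solved the linear-quadratic (LQ) problem. Equations in Hilbert spaces were treated by Hu and Peng \cite{HP91} and by Mahmudov and McKibben \cite{MM}.

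Asadzade and Mahmudov \cite{AM} proposed to carry this programme over to fractional order $\alpha\in(\frac12,1)$. Their state equation uses the right Caputo derivative and a single adapted process $z$. In this form it admits no general existence theorem. Without drift it reads
\[
x_t=\xi+\frac1{\Gamma(\alpha)}\int_t^b(s-t)^{\alpha-1}z_s\,dB_s ,
\]
and for $\xi=B_b$ the adaptedness of $x$ would force $(s-t)^{\alpha-1}z_s=-\Gamma(\alpha)$ for almost all $t<s$. The usual remedy is an integrand $z(t,s)$ with two time parameters. This leads to backward stochastic Volterra integral equations \cite{Yong}, whose singular versions were studied by Hamaguchi \cite{Ham1}, Mahmudov and Ahmadova \cite{MA}, and Wang and Zheng \cite{WZ}. In that theory, however, the integrand is no longer one input that drives one system to its target.

A single input can be kept by placing the memory in the past. This gives the terminal value problem for the left Caputo derivative,
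\begin{equation}\label{intro}
{}^C_0D^\alpha_t x_t=\kappa(t,x_t,z_t)+z_t\frac{dB_t}{dt},\qquad x_b=\xi ,
\end{equation}
in which $x_0$ and $z$ are unknown. Read forward, \eqref{intro} is a standard controlled fractional equation \cite{Ham2}. The terminal problem is delicate even without noise, because solutions on short intervals cannot be pasted together. Cong and Tuan \cite{CT} pointed out this gap in earlier arguments. They settled the deterministic scalar problem, proving a conjecture of Diethelm \cite{Die}, and showed that the result fails for systems. With noise, the results known to us for nonlinear memory of the state use contraction arguments under smallness conditions. Examples are \cite{AHM} on fractional controllability and \cite{DI} on delayed BSDEs. The counterexamples of Delong and Imkeller \cite{DI} show that such conditions cannot be dropped for general memory terms.

This paper shows that the scalar problem \eqref{intro} needs no smallness condition, and identifies the property of the memory that is responsible. For $\alpha\in(\frac12,1)$ we prove the following.
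\begin{enumerate}
\item[(1)] The scalar problem is well posed for every horizon, Lipschitz generator and square-integrable data, with strict comparison of initial values. The same is true for evolution equations in $L^2$ spaces with a positive semigroup and a pointwise Lipschitz reaction term, provided that $z$ acts along one profile $e\ge0$ and one observation $\ip{c}{x_b}$ is prescribed, with $c\ge0$ and $\ip ce>0$ (Theorem \ref{main}).
\item[(2)] For scalar kernels with a singularity of order $t^{\alpha-1}$, solvability for all such data is equivalent to complete positivity (Theorem \ref{iff}). The full terminal state of a system cannot in general be prescribed, even for a positive semigroup on $\R^3$ (Proposition \ref{systems}).
\item[(3)] For the equations in (1), with differentiable coefficients, the SMP holds for nonconvex control domains (Theorem \ref{smp}). The LQ problem with the cost of \cite{AM} is solved for bounded random coefficients (Theorem \ref{lq}).
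\end{enumerate}

The main difficulty is that the difference of two solutions solves a linear equation with a random coefficient. The response of $x_b$ to the noise at time $s$ therefore depends on the future after $s$. For $\alpha=1$ this response is an adapted process times one random variable, but no such factorization is available for $\alpha<1$. We must instead invert the map $N\mapsto SN_0+\int_0^bR_s\,dN_s$ on martingales, where the weight $R$ is anticipating and far from constant. Theorem \ref{rep} does this for weights that are uniformly positive, bounded and H\"older continuous of order above $\frac12$. Its proof removes the martingale increments one at a time and uses a convex cone of weights that is preserved by each removal.

Normalizing by conditional expectations of a weight recalls the martingale proof of the $T(b)$ theorem \cite{CJS}. The shift that makes the response positive is the one used in \cite{CN,CT}. Existence is deduced from the a priori estimate by continuation, as in \cite{HP95}.

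Section 2 contains the setting and the tools quoted from the literature. Section 3 proves the representation theorem, and Section 4 proves well-posedness and its converse. Sections 5 and 6 treat the SMP and the LQ problem.

\section{Preliminaries}

Fix $\alpha\in(\frac12,1)$ and $b>0$. Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $\{\F_t\}$. We write $L^2=L^2(\Omega,\F_b,\PP)$ and denote $L^2(\PP)$ norms by $\|\cdot\|_2$. The space of square-integrable progressive $H$-valued processes on $[0,b]$ is $L^2_\F(H)$.

The state space is a real separable space $H=L^2(O,\mu)$, with $\mu$ $\sigma$-finite and norm $\|\cdot\|$. A one-point set $O$ gives $H=\R$. Absolute values and inequalities in $H$ are pointwise. An operator is \emph{positive} if it preserves nonnegativity. We fix $e,c\in H$ with $e,c\ge0$ and study
\begin{equation}\label{eq}
\begin{cases}
\displaystyle x_t=m\varphi(t)+\int_0^tK(t-s)\kappa(s,x_s,z_s)\,ds+\int_0^tK(t-s)e\;z_s\cdot dB_s,\\[2mm]
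\ip{c}{x_b}=\xi .
\end{cases}
\end{equation}
The unknowns are $m\in\R$, the $H$-valued process $x$ and the $\R^d$-valued process $z$. The \emph{scalar case} is $H=\R$ with $e=c=\varphi=1$, so that $m=x_0$.

\begin{definition}[\cite{Baz,Zhou}]\label{frac}
Let $A$ generate a $C_0$-semigroup $e^{tA}$ on $H$. The Wright function and the fractional resolvent operators are
\[
W_\alpha(r)=\sum_{j\ge0}\frac{(-r)^j}{j!\,\Gamma(1-\alpha-\alpha j)},
\]
\[
S_\alpha(t)=\int_0^\infty W_\alpha(r)e^{t^\alpha rA}dr,\qquad
P_\alpha(t)=\int_0^\infty\alpha rW_\alpha(r)e^{t^\alpha rA}dr .
\]
The \emph{fractional case} of \eqref{eq} is $K(t)=t^{\alpha-1}P_\alpha(t)$ and $\varphi(t)=S_\alpha(t)e$.
\end{definition}

In the fractional case, \eqref{eq} is the mild form of
\[
{}^C_0D_t^\alpha x_t=Ax_t+\kappa(t,x_t,z_t)+e\,z_t\cdot\frac{dB_t}{dt},\qquad x_0=me,\qquad\ip c{x_b}=\xi .
\]
For $H=\R$, $e=c=1$ and $A=0$ this is \eqref{intro}.

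We use the following standard facts \cite{Baz,GLM}. The function $W_\alpha$ is a probability density on $[0,\infty)$ with $W_\alpha(0)>0$ and mean $1/\Gamma(1+\alpha)$. Both $W_\alpha$ and $W_\alpha'$ decay faster than every exponential. For large $s$, the Laplace transforms of $t^{\alpha-1}P_\alpha(t)$ and $S_\alpha(t)$ are $(s^\alpha-A)^{-1}$ and $s^{\alpha-1}(s^\alpha-A)^{-1}$.

Let $*$ denote convolution on $[0,\infty)$. For $\lambda\ge0$ put
\[
\chi(t)=\ip c{K(t)e},\qquad K_\lambda=\sum_{n\ge0}(-\lambda)^nK^{*(n+1)},\qquad\varphi_\lambda=\varphi-\lambda K_\lambda*\varphi .
\]

\begin{assumption}\label{asK}\leavevmode
\begin{enumerate}
\item[(i)] $K\in C^1((0,\infty);\mathcal L(H))$ and $\varphi\in C([0,\infty);H)$. As $t\downarrow0$,
\[
\|K(t)\|+t\|K'(t)\|=O(t^{\alpha-1}),\qquad \liminf t^{1-\alpha}\chi(t)>0 .
\]
\item[(ii)] For all $\lambda\ge0$ and $t>0$, the operator $K_\lambda(t)$ is positive, $\varphi_\lambda(t)\ge0$, and the numbers $\ip c{K_\lambda(t)e}$ and $\ip c{\varphi_\lambda(t)}$ are strictly positive.
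\end{enumerate}
\end{assumption}

The $n$-th convolution power of $t^{\alpha-1}$ is $\Gamma(\alpha)^nt^{n\alpha-1}/\Gamma(n\alpha)$. Under (i), all the Volterra series below therefore converge on bounded intervals. Moreover $K_\lambda$ is continuous on $(0,\infty)$, $K_\lambda-K=O(t^{2\alpha-1})$, and $I-\lambda K_\lambda*$ is the inverse of $I+\lambda K*$. With (ii) it follows that
\begin{equation}\label{twosided}
C_\lambda^{-1}t^{\alpha-1}\le\ip c{K_\lambda(t)e}\le C_\lambda t^{\alpha-1},\qquad0<t\le b .
\end{equation}
In the scalar case, $K$ is called \emph{completely positive} if $K_\lambda\ge0$ and $\varphi_\lambda\ge0$ for all $\lambda>0$ \cite{CN}.

\begin{lemma}\label{examples}
Assumption \ref{asK} holds
\begin{enumerate}
\item[(a)] in the fractional case, if $e^{tA}$ is positive and $\ip ce>0$;
\item[(b)] in the scalar case, if $K$ satisfies (i) and is completely positive.
\end{enumerate}
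\end{lemma}

\begin{proof}
(a) A change of variable gives $K(t)=\int_0^\infty\alpha ut^{-\alpha-1}W_\alpha(ut^{-\alpha})e^{uA}du$. Differentiating the scalar factor, we get
\[
tK'(t)=-t^{\alpha-1}\int_0^\infty\big[\alpha(\alpha+1)rW_\alpha(r)+\alpha^2r^2W_\alpha'(r)\big]e^{t^\alpha rA}dr .
\]
Also $t^{1-\alpha}\chi(t)\to\ip ce/\Gamma(\alpha)$ as $t\downarrow0$, so (i) holds. By Laplace transformation, $K_\lambda$ and $\varphi_\lambda$ are obtained by replacing $A$ with $A-\lambda$. The function $u\mapsto\ip c{e^{uA}e}$ is nonnegative, and it is strictly positive near $0$. This gives (ii).

(b) For $\lambda\ge0$ we have $K_\lambda=\sum_{n\ge1}K_{\lambda+1}^{*n}$. By (i), $K_{\lambda+1}>0$ on some interval $(0,\varepsilon)$, so the $n$-th term is strictly positive on $(0,n\varepsilon)$. Hence $K_\lambda>0$. For $\lambda>0$ the function $\varphi_\lambda=1-\lambda\int_0^\cdot K_\lambda$ is nonnegative and strictly decreasing on $[0,\infty)$, so it is strictly positive. Finally $\varphi_0=1$.
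\end{proof}

\begin{assumption}\label{askappa}
The process $\kappa(\cdot,x,z)$ is progressive for each $(x,z)\in H\times\R^d$, and $\kappa(\cdot,0,0)\in L^2_\F(H)$. There is a constant $L$ such that, for all arguments,
\begin{enumerate}
\item[(i)] $|\kappa(t,x,z)-\kappa(t,x',z)|\le L|x-x'|$ $\mu$-almost everywhere;
\item[(ii)] $\kappa(t,x,z)-\kappa(t,x,z')=\vartheta e$ for a number $\vartheta$ with $|\vartheta|\le L|z-z'|$.
\end{enumerate}
\end{assumption}

In the scalar case this is the usual Lipschitz condition. In general it allows $\kappa(t,x,z)(y)=\kappa_1(t,y,x(y))+e(y)\kappa_2(t,z)$ with random Lipschitz functions $\kappa_1,\kappa_2$. Taking $A$ to be the Dirichlet Laplacian gives a semilinear subdiffusion equation.

Let $w(t)=(b-t)^{\alpha-1}/\Gamma(\alpha)$. This function is square integrable and bounded away from zero on $[0,b)$. Let $\X$ and $\Z$ be the spaces of progressive processes, with values in $H$ and $\R^d$, defined by the norms
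\[
\|x\|_\X^2=\E\int_0^bw(t)\|x_t\|^2dt,\qquad\|z\|_\Z^2=\E\int_0^bw(t)^2|z_t|^2dt .
\]
For $g\in L^2_\F(H)$ and $z\in\Z$ put
\[
[g]=\int_0^bw(t)\|g_t\|_2\,dt\le C\|g\|_{L^2_\F(H)},\qquad Y^z_t=\int_0^tK(t-s)e\;z_s\cdot dB_s .
\]

\begin{lemma}\label{conv}
If $\|K(t)\|\le Ct^{\alpha-1}$ on $(0,b]$, then
\[
\|K*g\|_\X+\|(K*g)_b\|_2\le C[g],\qquad\|Y^z\|_\X+\|Y^z_b\|_2\le C\|z\|_\Z .
\]
\end{lemma}

\begin{proof}
We have $\|K(b-s)\|\le Cw(s)$ and $\int_s^bw(t)\|K(t-s)\|^2dt\le C(b-s)^{3\alpha-2}\le Cw(s)^2$. Apply Minkowski's inequality and the It\^o isometry.
\end{proof}

\begin{definition}
A \emph{solution} of \eqref{eq} is a triple $(m,x,z)\in\R\times\X\times\Z$ that satisfies the first line $dt\otimes\PP$-almost everywhere and satisfies $\ip c{x_b}=\xi$. Here $x_b$ denotes the right side of the first line at $t=b$, which exists by Lemma \ref{conv}.
\end{definition}

We write $\|N\|_{p\text{-var}}$ for the $p$-variation seminorm of a path on $[0,b]$.

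\begin{lemma}[Young \cite{Young}, L\'epingle \cite{Lep}]\label{YL}
Let $\gamma\in(\frac12,1)$, $p>2$ and $\gamma+1/p>1$.
\begin{enumerate}
\item[(a)] Let $N$ be a c\`adl\`ag path of finite $p$-variation. If $t_k<\dots<t_l$ and $|v_i-v_j|\le M|t_i-t_j|^\gamma$ for $k\le i,j\le l$, then
\[
\Big|\sum_{k<j\le l}(v_j-v_l)(N_{t_j}-N_{t_{j-1}})\Big|\le C_{\gamma,p}M(t_l-t_k)^\gamma\|N\|_{p\text{-var}} .
\]
For $R\in C^\gamma[0,b]$, the Riemann sums converge to the Young integral $\int_0^bR\,dN$, which is continuous in $R\in C^\gamma[0,b]$.
\item[(b)] Every square-integrable c\`adl\`ag martingale satisfies $\big\|\,\|N\|_{p\text{-var}}\big\|_2\le C_p\|N_b\|_2$.
\end{enumerate}
\end{lemma}

\section{Martingale representation with anticipating weights}

In this section $\{\F_t\}$ may be any filtration satisfying the usual conditions, and $\gamma,p$ are as in Lemma \ref{YL}. Let $\QQ\sim\PP$ be a probability measure on $\F_b$ with density $D\in L^2$. For $\eta\in L^2$ let $N^\eta$ be the c\`adl\`ag version of $\E^\QQ[\eta\,|\,\F_t]$. We suppose that
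\begin{equation}\label{V}
\big\|\,|N^\eta_0|+\|N^\eta\|_{p\text{-var}}\big\|_2\le C_*\|\eta\|_2,\qquad\eta\in L^2 .
\end{equation}
All norms are taken under $\PP$.

For $\QQ=\PP$, \eqref{V} follows from Lemma \ref{YL}(b). It also holds in the Brownian filtration when $D=D_b$, where
\begin{equation}\label{gir}
D_t=\exp\Big(-\int_0^t\beta_s\cdot dB_s-\frac12\int_0^t|\beta_s|^2ds\Big)
\end{equation}
and $\beta$ is progressive with $|\beta|\le L$. Indeed, the standard estimate for linear BSDEs \cite{PP} gives a unique square-integrable $\zeta$ with
\begin{equation}\label{bsde}
dN^\eta_t=\zeta_t\cdot(dB_t+\beta_tdt),\qquad|N_0^\eta|^2+\E\int_0^b|\zeta_t|^2dt\le C_{L,b}\|\eta\|_2^2 .
\end{equation}
Applying Lemma \ref{YL}(b) to $\int\zeta\cdot dB$ gives \eqref{V}, with $C_*$ depending only on $L,b,p$.

\begin{theorem}\label{rep}
Assume \eqref{V}. Let $S$ and $R_t$, $0\le t\le b$, be $\F_b$-measurable. Suppose that for a constant $M\ge1$, almost surely and for all $s,t$,
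\begin{equation}\label{weights}
M^{-1}\le S\le M,\qquad M^{-1}\le R_t\le M,\qquad|R_t-R_s|\le M|t-s|^\gamma .
\end{equation}
Then
\[
T\eta=SN_0^\eta+\int_0^bR_t\,dN^\eta_t
\]
is an isomorphism of $L^2$. The norms of $T$ and $T^{-1}$ are bounded in terms of $M,\gamma,p,b,C_*$ only. If $T\eta\ge0$, then $N_0^\eta\ge0$. If in addition $\PP(T\eta>0)>0$, then $\E^\QQ N^\eta_0>0$.
\end{theorem}

\begin{proof}
Fix $n$ and put $t_j=jb/n$. Write $\sE_j=\E^\QQ[\,\cdot\,|\,\F_{t_j}]$ and $L^2_j=L^2(\F_{t_j},\PP)$. Let $d_0=\sE_0$ and $d_j=\sE_j-\sE_{j-1}$ for $j\ge1$. By \eqref{V}, $\|\sE_j\|\le C_*$. Set $r_0=S$ and $r_j=R_{t_j}$ for $j\ge1$, and define
\[
T^{(n)}\eta=\sum_{j=0}^nr_j\,d_j\eta .
\]
By Lemma \ref{YL}(a), \eqref{V} and dominated convergence, $\|T^{(n)}\|\le C$ and $T^{(n)}\eta\to T\eta$ in $L^2$. No constant below depends on $n$.

\medskip\noindent\emph{Step 1: elimination of the last increment.}
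Call a vector $(v_0,\dots,v_k)$ with positive entries \emph{admissible} if, for every $l\le k$,
\begin{equation}\label{cone}
v_i\le M^2v_l\quad(0\le i\le k),\qquad|v_i-v_j|\le M^2|t_i-t_j|^\gamma v_l\quad(1\le i,j\le k).
\end{equation}
These are homogeneous linear inequalities. Admissibility of a bounded random vector is therefore preserved by conditional expectation, and by multiplication with a positive random variable. By \eqref{weights}, $(r_0,\dots,r_n)$ is admissible.

Put $v^n_j=r_j/r_n$, and for $k=n,\dots,1$ define
\[
\sigma_k=\frac1{\sE_{k-1}v^k_{k-1}},\qquad v^{k-1}_j=\sigma_k\,\sE_{k-1}v_j^k\quad(0\le j\le k-1).
\]
By induction, $v^k$ is $\F_{t_k}$-measurable and admissible, and $v^k_k=1$. Thus, however many steps have been taken,
\begin{equation}\label{vb}
M^{-2}\le v^k_j\le M^2,\qquad M^{-2}\le\sigma_k\le M^2,\qquad|v^k_i-v^k_j|\le M^2|t_i-t_j|^\gamma\quad(i,j\ge1).
\end{equation}
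Define $T_k\eta=\sum_{j\le k}v_j^k\,d_j\eta$ on $L^2_k$. Then $T^{(n)}=r_nT_n$ and $T_0=I$. By \eqref{vb} and Lemma \ref{YL}(a), $\|T_k\|\le C$.

Since $v_k^k=1$, the operator $\sE_{k-1}$ annihilates the last term of $T_k\eta$. The other increments are $\F_{t_{k-1}}$-measurable. Hence $\sigma_k\sE_{k-1}T_k=T_{k-1}\sE_{k-1}$. For $k\le l$ put
\[
\sigma_{kl}=\sigma_{k+1}\cdots\sigma_l,\qquad\Lambda_{kl}\xi=\sE_k[\sigma_{kl}\xi]\quad(\xi\in L^2_l).
\]
The map $\Lambda_{kl}$ is the composition of the maps $\sigma_j\sE_{j-1}$ for $k<j\le l$. Therefore
\begin{equation}\label{inter}
\Lambda_{kl}T_l=T_k\sE_k,\qquad\Lambda_{kl}v^l_k=v_k^k=1 .
\end{equation}

\medskip\noindent\emph{Step 2: short blocks.}
For $1\le k\le l$ define an operator on $L^2_l$ by
\[
V\eta=v^l_k\,\sE_k\eta+T_l(\eta-\sE_k\eta)=v_k^l\,\sE_k\eta+\sum_{k<j\le l}v_j^l\,d_j\eta .
\]
Since $v_l^l=1$,
\[
V\eta-\eta=(v_k^l-v_l^l)\,\sE_k\eta+\sum_{k<j\le l}(v_j^l-v_l^l)\,d_j\eta .
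\]
By \eqref{vb}, Lemma \ref{YL}(a) and \eqref{V}, $\|V-I\|\le C_1(t_l-t_k)^\gamma$. Choose $\delta>0$ with $C_1\delta^\gamma\le\frac12$. Call $(k,l)$ a \emph{short block} if $1\le k\le l$ and $t_l-t_k\le\delta$. On a short block, $V$ is invertible and $\|V^{-1}\|\le2$.

By \eqref{inter}, $\Lambda_{kl}V=\sE_k$. So $\Lambda_{kl}=\sE_kV^{-1}$ on a short block, and
\begin{equation}\label{Lam}
\|\Lambda_{kl}-\sE_k\|_{L^2_l\to L^2_k}\le C(t_l-t_k)^\gamma .
\end{equation}

\medskip\noindent\emph{Step 3: invertibility.}
Let $\lambda_k\in[0,\infty]$ be the least constant such that $\|\eta\|_2\le\lambda_k\|T_k\eta\|_2$ on $L^2_k$. For $\eta\in L^2_1$ we have
\[
\sE_0\eta=\sigma_1\sE_0T_1\eta,\qquad \eta=T_1\eta+(1-v_0^1)\sE_0\eta ,
\]
so $\lambda_1\le C$. Let $(k,l)$ be a short block with $\lambda_k<\infty$, and let $\eta\in L^2_l$. By \eqref{inter} and \eqref{Lam},
\[
\|\sE_k\eta\|_2\le\lambda_k\|\Lambda_{kl}T_l\eta\|_2\le C\lambda_k\|T_l\eta\|_2 .
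\]
The operators $V$ and $T_l$ agree on $\eta-\sE_k\eta$, so
\[
\|\eta-\sE_k\eta\|_2\le2\|T_l\eta-T_l\sE_k\eta\|_2\le C(1+\lambda_k)\|T_l\eta\|_2 .
\]
Thus $\lambda_l\le C(1+\lambda_k)$. If $b/n\le\delta/2$, at most $1+2b/\delta$ short blocks lead from $1$ to $n$. Hence $\lambda_n\le C$, and likewise $\|\Lambda_{0n}\|\le C$. Letting $n\to\infty$ gives $\|\eta\|_2\le C\|T\eta\|_2$.

For $\theta\in[0,1]$, the weights $1-\theta+\theta S$ and $1-\theta+\theta R$ satisfy \eqref{weights}. They define the operator $(1-\theta)I+\theta T$, which therefore obeys the same lower bound. By the method of continuity, $T$ is onto.

\medskip\noindent\emph{Step 4: positivity.}
Let $\xi=T\eta\ge0$ and $\pi_n=\sigma_{0n}/r_n>0$. By \eqref{inter}, $N_0^\eta=\sE_0[\pi_nT^{(n)}\eta]$. Since $\|\Lambda_{0n}\|\le C$,
\begin{equation}\label{price}
N_0^\eta=\lim_{n\to\infty}\sE_0[\pi_n\xi]\quad\text{in }L^2,
\end{equation}
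and so $N_0^\eta\ge0$.

For strictness let $\nu=D^2\PP$, a finite measure equivalent to $\QQ$. For a short block and $\zeta\in L^2$, \eqref{Lam} gives
\[
\big|\E[D(\sigma_{kl}-1)\zeta]\big|=\big|\E^\QQ[(\Lambda_{kl}-\sE_k)\sE_l\zeta]\big|\le C(t_l-t_k)^\gamma\|\zeta\|_2 .
\]
Hence $\int(\sigma_{kl}-1)^2d\nu\le C(t_l-t_k)^{2\gamma}$. Let $q\ge2b/\delta$ be an integer and let $n>q$. Divide the indices from $1$ to $n$ into $q$ blocks, each of length at most $2b/q$. If $\sigma_{kl}\ge\frac12$ on every block, then $\pi_n\ge M^{-3}2^{-q}$. By Chebyshev's inequality,
\[
\nu\big(\pi_n<M^{-3}2^{-q}\big)\le Cq^{1-2\gamma}.
\]
Choose $\varepsilon>0$ with $\nu(\xi>\varepsilon)>0$. Since $\gamma>\frac12$, we can fix $q$ so that the last bound is at most $\frac12\nu(\xi>\varepsilon)$. The events $\{\xi>\varepsilon,\ \pi_n\ge M^{-3}2^{-q}\}$ then have $\nu$-measure bounded away from zero. As $\nu$ is finite and $\nu\ll\QQ$, their $\QQ$-measure is also bounded away from zero. Now \eqref{price} gives $\E^\QQ N_0^\eta=\lim\E^\QQ[\pi_n\xi]>0$.
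\end{proof}

\begin{remark}
For predictable weights and $\QQ=\PP$, two-sided bounds alone give the estimate for $T^{-1}$. For anticipating weights they do not, even if $R$ has a single jump. Let $N_0=1$. At step $k+1\le n$, let $N$ move from $(-2)^k$ to $(-2)^{k+1}$ with probability $\frac14$, and otherwise move to $2(-2)^k$ and stop. This is a martingale with $\E N_n^2=3n+1$. Put $\tau=k-1$ if it stops from $(-2)^k$ with $k\ge1$, and $\tau=0$ otherwise. The weights $S=5$ and $R_j=1+4\cdot\mathbf 1_{j\le\tau}$ produce $N_n+4N_\tau$. This variable vanishes in the first case, and its $L^2$ norm is at most $7$ for all $n$.
\end{remark}

\section{Well-posedness on arbitrary horizons}

We return to the Brownian filtration. Fix $\gamma\in(\frac12,\alpha)$ and $p>2$ with $\gamma+1/p>1$. Up to and including Theorem \ref{main}, Assumption \ref{asK} is in force, and constants depend only on $\alpha,b,L,K,\varphi,e,c$.

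We begin with a deterministic lemma. Let $a$ be a measurable function on $[0,b]\times O$ with $|a|\le L$, and let $a_t$ act on $H$ by multiplication. Let $\G$ be the solution, given by its Volterra series, of
\begin{equation}\label{G}
\G_s=K(b-s)^*c+\int_s^bK(r-s)^*a_r\G_r\,dr,\qquad0\le s<b .
\end{equation}
The series gives $\|\G_s\|\le Cw(s)$. For $f\in L^2(0,b;H)$ put
\[
J_f(s)=\frac1{\chi(b-s)}\int_s^b\ip{f_r}{K(r-s)e}\,dr\quad(s<b),\qquad J_f(b)=0,
\]
and define
\begin{equation}\label{SR}
S=\ip c{\varphi(b)}+\int_0^b\ip{a_r\G_r}{\varphi(r)}\,dr,\qquad R=1+J_{a\G}.
\end{equation}

\begin{lemma}\label{det}\leavevmode
\begin{enumerate}
\item[(a)] If $\|f_r\|\le w(r)$, then $|J_f(s)-J_f(s')|\le C|s-s'|^\alpha$ on $[0,b]$.
\item[(b)] If $x=y+K*(ax)$ in $L^2(0,b;H)$, then $\ip c{(K*(ax))_b}=\int_0^b\ip{a_r\G_r}{y_r}\,dr$.
\item[(c)] $\G\ge0$, and $S,R$ satisfy \eqref{weights} with $M$ independent of $a$.
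\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $I(s)$ denote the integral in the definition of $J_f(s)$. Then $|I(s)|\le C(b-s)^{2\alpha-1}$, and \eqref{twosided} gives $|J_f(s)|\le C(b-s)^\alpha$. Let $s'=s+h$ with $h>0$, and put $\tau=b-s$. The last bound settles the case $h\ge\tau/2$.

Suppose that $h<\tau/2$. By the bound on $K'$,
\[
\|K(u)-K(u+h)\|\le C\big(u^{\alpha-1}-(u+h)^{\alpha-1}\big).
\]
The expression in parentheses decreases in $u$, and its integral over $(0,\infty)$ is $h^\alpha/\alpha$. Since $w$ increases, Chebyshev's integral inequality gives
\[
|I(s)-I(s')|\le C\int_s^{s'}w(r)(r-s)^{\alpha-1}dr+\frac{Ch^\alpha}{b-s'}\int_{s'}^bw(r)\,dr\le C\tau^{\alpha-1}h^\alpha .
\]
Also $|\chi(\tau)^{-1}-\chi(\tau-h)^{-1}|\le Ch\tau^{-\alpha}$. Hence
\[
|J_f(s)-J_f(s')|\le Ch^\alpha+Ch\tau^{\alpha-1}\le Ch^\alpha .
\]

(b) Substitute $y=x-K*(ax)$ and use Fubini's theorem:
\[
\int_0^b\ip{a_r\G_r}{y_r}\,dr=\int_0^b\Big\langle\G_s-\int_s^bK(r-s)^*a_r\G_r\,dr,\ a_sx_s\Big\rangle ds .
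\]
By \eqref{G}, the right side equals $\ip c{(K*(ax))_b}$.

(c) Add $L\int_s^bK(r-s)^*\G_r\,dr$ to both sides of \eqref{G} and invert the convolution operator on the left. This gives
\[
\G_s=K_L(b-s)^*c+\int_s^bK_L(r-s)^*(a_r+L)\G_r\,dr .
\]
Every term of the Volterra series of this equation is nonnegative. Hence $\G_s\ge K_L(b-s)^*c\ge0$. By \eqref{G}, $R_s=\ip{\G_s}e/\chi(b-s)$ for $s<b$, so \eqref{twosided} bounds $R$ from below. Part (a) gives the upper bound and the H\"older bound.

By (b), $S=\ip c{X_b}$, where $X$ is the continuous solution of $X=\varphi+K*(aX)$. The same shift gives $X=\varphi_L+K_L*((a+L)X)$, and hence $X\ge\varphi_L$. Thus $S\ge\ip c{\varphi_L(b)}>0$. The upper bound for $S$ follows from \eqref{SR}.
\end{proof}

We now let $a$ be random and define $\G,S,R$ for each $\omega$. They are $\F_b$-measurable, but in general they are not adapted.

\begin{proposition}\label{apriori}
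Let $a$ and $\beta$ be progressive with $|a|,|\beta|\le L$, and let $g\in L^2_\F(H)$. If $(m,x,z)$ solves \eqref{eq} with
\begin{equation}\label{lin}
\kappa(t,x,z)=a_tx+e\,\beta_t\cdot z+g_t,
\end{equation}
then
\[
|m|+\|x\|_\X+\|z\|_\Z\le C\big(\|\xi\|_2+[g]\big).
\]
If $\xi\ge0$ and $g\le0$, then $m\ge0$. If in addition $\PP(\xi>0)>0$, then $m>0$.
\end{proposition}

\begin{proof}
Define $\QQ$ by \eqref{gir}, and put
\[
Y_t=\int_0^tK(t-s)e\;z_s\cdot(dB_s+\beta_sds),\qquad N_t=m+\int_0^t\chi(b-s)\,z_s\cdot(dB_s+\beta_sds).
\]
Since $z\in\Z$, we have $\sup_t|N_t|\in L^2\subset L^1(\QQ)$. So $N$ is a $\QQ$-martingale. Note that $\ip c{Y_b}=N_b-N_0$.

We claim that, outside one null set,
\begin{equation}\label{fub}
\int_0^b\ip{f_r}{Y_r}\,dr=\int_0^bJ_f\,dN\qquad\text{for all measurable $f$ with }\|f_r\|\le w(r).
\end{equation}
For a fixed deterministic $f$ this is the stochastic Fubini theorem, whose integrability condition follows from the proof of Lemma \ref{conv}. The It\^o and Young integrals agree here, since both are limits of the same Riemann sums. Thus, almost surely, the identity holds for a countable family that is $L^2(0,b;H)$-dense in the set of these $f$.

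Fix such an $\omega$ with $Y\in L^2(0,b;H)$ and $\|N\|_{p\text{-var}}<\infty$. Suppose that $f^j\to f$ in $L^2$ within this set. Then $J_{f^j}\to J_f$ pointwise. By Lemma \ref{det}(a) the sequence is bounded in $C^\alpha$, so it converges in $C^\gamma$. Both sides of \eqref{fub} pass to the limit, and the claim follows.

We may therefore use \eqref{fub} for the random function $f=a\G$, after division by a constant. We have $x=y+K*(ax)$ with $y=m\varphi+K*g+Y$. By Lemma \ref{det}(b),
\[
\xi=\ip c{y_b}+\int_0^b\ip{a_r\G_r}{y_r}\,dr .
\]
Inserting the three parts of $y$ and using \eqref{SR}, \eqref{G} and \eqref{fub}, we obtain
\begin{equation}\label{key}
\xi-\int_0^b\ip{\G_s}{g_s}\,ds=SN_0+\int_0^bR_s\,dN_s=TN_b .
\end{equation}
The left side has $L^2$ norm at most $\|\xi\|_2+C[g]$. By Lemma \ref{det}(c) and Theorem \ref{rep}, $\|N_b\|_2\le C(\|\xi\|_2+[g])$. Now \eqref{bsde} and \eqref{twosided} give the bounds for $m$ and $z$. The Volterra series gives
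\[
\|x_t\|\le\|y_t\|+C\int_0^t(t-s)^{\alpha-1}\|y_s\|\,ds ,
\]
so Lemma \ref{conv} gives the bound for $x$.

If $g\le0$, the left side of \eqref{key} is at least $\xi$. The sign assertions follow from Theorem \ref{rep}, since $N_0=m$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{asK} and \ref{askappa} hold, with arbitrary $b$ and $L$. For every $\xi\in L^2$, problem \eqref{eq} has a unique solution $(m,x,z)$.

Let $(m',x',z')$ be the solution for other data $(\kappa',\xi')$ of the same kind, and put $g_t=\kappa(t,x'_t,z'_t)-\kappa'(t,x'_t,z'_t)$. Then
\begin{equation}\label{stab}
|m-m'|+\|x-x'\|_\X+\|z-z'\|_\Z\le C\big(\|\xi-\xi'\|_2+[g]\big).
\end{equation}
If $\xi\ge\xi'$ and $g\le0$, then $m\ge m'$. If in addition $\PP(\xi>\xi')>0$, then $m>m'$.
\end{theorem}

\begin{proof}
Take any two solutions, and choose versions that are jointly measurable on $[0,b]\times\Omega\times O$. Write $\kappa(t,x'_t,z_t)-\kappa(t,x'_t,z'_t)=\vartheta_te$. With the convention $0/0=0$, put
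\[
a_t=\frac{\kappa(t,x_t,z_t)-\kappa(t,x'_t,z_t)}{x_t-x'_t},\qquad\beta_t=\vartheta_t\frac{z_t-z'_t}{|z_t-z'_t|^2}.
\]
The first quotient is taken pointwise on $O$. Then $|a|,|\beta|\le L$, and the difference of the two solutions solves \eqref{eq} with generator \eqref{lin} and terminal value $\xi-\xi'$. Proposition \ref{apriori} gives \eqref{stab}, the comparison statements and uniqueness.

For existence, call $\theta\in[0,1]$ \emph{solvable} if \eqref{eq} with generator $\theta\kappa+g$ has a solution for all $g\in L^2_\F(H)$ and $\xi\in L^2$. For $\theta=0$ the terminal condition reads
\[
m\ip c{\varphi(b)}+\int_0^b\chi(b-s)\,z_s\cdot dB_s=\xi-\ip c{(K*g)_b}.
\]
By It\^o's representation theorem and \eqref{twosided}, it has a solution $(m,z)\in\R\times\Z$. Hence $0$ is solvable.

Let $\theta$ be solvable and let $\varepsilon>0$. Send $(\bar m,\bar x,\bar z)\in\R\times\X\times\Z$ to the solution with generator
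\[
\theta\kappa(t,x,z)+\varepsilon\kappa(t,\bar x_t,\bar z_t)+g_t .
\]
By \eqref{stab}, this map has Lipschitz constant at most $C\varepsilon$, with $C$ independent of $\theta$. For $\varepsilon\le1/(2C)$ it has a fixed point, which solves the problem with parameter $\theta+\varepsilon$. Finitely many steps lead to $\theta=1$.
\end{proof}

By Lemma \ref{examples}(a), Theorem \ref{main} applies to the scalar problem \eqref{intro}. The next theorem determines the scalar kernels for which such a result holds.

\begin{theorem}\label{iff}
In the scalar case, let $K$ satisfy Assumption \ref{asK}(i). The following are equivalent.
\begin{enumerate}
\item[(a)] $K$ is completely positive.
\item[(b)] Problem \eqref{eq} has a unique solution for every $b>0$, every $\kappa$ satisfying Assumption \ref{askappa} and every $\xi\in L^2$.
\item[(c)] Problem \eqref{eq} with $\kappa=-\lambda x$ has a solution for all $b>0$, $\lambda>0$ and $\xi\in L^2$.
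\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{examples}(b) and Theorem \ref{main} show that (a) implies (b), and (b) clearly implies (c).

Assume (c). A solution satisfies $x=y-\lambda K*x$ with $y=m+Y^z$, so $K*x=K_\lambda*y$. By the stochastic Fubini theorem,
\[
\xi=m\varphi_\lambda(b)+\int_0^bK_\lambda(b-s)\,z_s\cdot dB_s .
\]
Taking $\xi=1$ shows that $\varphi_\lambda$ has no zero.

Suppose that $K_\lambda(t_0)=0$ for some $t_0>0$, and take $b=2t_0$. By continuity there are disjoint intervals $I_j\subset(0,b)$ of positive length on which $|K_\lambda(b-s)|\le2^{-j}$. Put
\[
\zeta=\sum_{j\ge1}2^{-j}|I_j|^{-1/2}\mathbf 1_{I_j},\qquad\xi=\int_0^b\zeta_s\,dB^1_s\in L^2 .
\]
A solution would satisfy $K_\lambda(b-s)z^1_s=\zeta_s$. Then $\int_{I_j}|z_s|^2ds\ge1$ for every $j$, which contradicts $z\in\Z$. So $K_\lambda$ has no zero either. Both functions are continuous on $(0,\infty)$ and positive near $0$, and (a) follows.
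\end{proof}

The following example combines the use of Mittag-Leffler zeros in \cite{CT} with the vanishing stochastic weight in \cite[Section 3]{DI}.

\begin{proposition}\label{systems}
There is a $3\times3$ matrix $A$, generating a positive semigroup, with the following property. For every $b>1$ there is $\xi\in L^2(\F_b;\R^3)$ for which
\[
{}^C_0D^\alpha_tx_t=Ax_t+z_t\frac{dB_t}{dt},\qquad x_b=\xi
\]
has no mild solution with $x_0\in\R^3$ and square-integrable progressive $\R^{3\times d}$-valued $z$.
\end{proposition}

\begin{proof}
The entire function $E_{\alpha,\alpha}(u)=\sum_{j\ge0}u^j/\Gamma(\alpha j+\alpha)$ has the noninteger order $1/\alpha$. By Hadamard's theorem it has a zero $u_0$, and we may take $\operatorname{Im}u_0\ge0$. Write $u_0=a_0+a_1\exp(2\pi i/3)$ with $a_0\in\R$ and $a_1\ge0$. Let $A=a_0I+a_1P$, where $P$ is a cyclic permutation matrix. Then $e^{tA}$ is positive and $u_0$ is an eigenvalue of $A$.

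The kernel $K(t)=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)$ is therefore not invertible at $t=1$. Choose a unit vector $v$ with $K(1)^*v=0$, and let $\xi=vB^1_b$. Pairing the terminal condition with $v$ gives $\ip{K(b-s)^*v}{z^1_s}=1$ almost everywhere, where $z^1$ is the first column of $z$. Hence $|z_s^1|\ge C^{-1}|s-(b-1)|^{-1}$ near $s=b-1$, and $z$ is not square integrable.
\end{proof}

\section{Stochastic maximum principle}

Let Assumption \ref{asK} hold. We consider \eqref{eq} with a fixed $\xi\in L^2$ and a controlled generator $\kappa(t,x_t,z_t,u_t)$. The cost has the fractional weight used in \cite{AM}:
\[
\mathcal J(u)=h(m)+\E\int_0^bw(t)\,l(t,x_t,z_t,u_t)\,dt .
\]
The control domain $U$ is any nonempty subset of a separable Hilbert space.

\begin{assumption}\label{asC}\leavevmode
\begin{enumerate}
\item[(i)] The functions $\kappa$ and $l$ are progressive in $(t,\omega)$ and continuous in $(x,z,u)$, and $h\in C^1(\R)$.
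\item[(ii)] $\kappa$ satisfies Assumption \ref{askappa} with $L$ independent of $u$, and $\|\kappa(t,0,0,u)\|\le L(1+\|u\|)$. It is G\^ateaux differentiable in $(x,z)$, and $\kappa_x,\kappa_z$ are strongly continuous in $(x,z,u)$.
\item[(iii)] $l$ is differentiable in $(x,z)$, with $l_x,l_z$ continuous in $(x,z,u)$, and
\[
|l(t,0,0,u)|\le L(1+\|u\|^2),\qquad\|l_x\|+|l_z|\le L(1+\|x\|+|z|+\|u\|).
\]
\end{enumerate}
\end{assumption}

Let $\mathcal U_{ad}$ be the set of progressive $U$-valued processes with $\E\int_0^bw(t)\|u_t\|^2dt<\infty$. By Theorem \ref{main}, every $u\in\mathcal U_{ad}$ determines a unique state, and its cost is finite.

\paragraph{Problem A.} Minimize $\mathcal J$ over $\mathcal U_{ad}$.

\medskip
Fix $u^0\in\mathcal U_{ad}$ with state $(m^0,x^0,z^0)$. Let $[t]$ stand for the argument $(t,x_t^0,z_t^0,u_t^0)$. Since $|\kappa_xy|\le L|y|$ pointwise for every $y\in H$, the operator $\kappa_x$ is multiplication by a function bounded by $L$. Similarly $\kappa_z\zeta=e\,\beta\cdot\zeta$ with $|\beta|\le L$. The linearized generator therefore has the form \eqref{lin}.

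For a square-integrable random variable $\eta$, define $\nabla_t\eta$ by $\eta=\E\eta+\int_0^b\nabla_t\eta\cdot dB_t$. The adjoint system for a pair $(\rho,\psi)\in L^2\times L^2_\F(H)$ is
\begin{equation}\label{adj}
\begin{cases}
\displaystyle\psi_t=\E\Big[\rho\,K(b-t)^*c+\int_t^bK(s-t)^*F_s\,ds\;\Big|\;\F_t\Big],\qquad F_s=\kappa_x[s]\psi_s-w(s)l_x[s],\\[3mm]
\displaystyle\chi(b-t)\nabla_t\rho+\int_t^b\ip{K(s-t)e}{\nabla_tF_s}\,ds=w(t)l_z[t]-\kappa_z[t]^*\psi_t,\\[3mm]
\displaystyle\E\Big[\rho\ip c{\varphi(b)}+\int_0^b\ip{F_s}{\varphi(s)}\,ds\Big]=h'(m^0).
\end{cases}
\end{equation}
The first two lines hold $dt\otimes\PP$-almost everywhere. In the classical scalar case $K\equiv1$, they specify the drift and the diffusion of $\psi$, and the third line specifies $\psi_0$. The Hamiltonian is
\[
\mathcal H(t,v)=\ip{\psi_t}{\kappa(t,x_t^0,z_t^0,v)}-w(t)\,l(t,x^0_t,z_t^0,v).
\]

\begin{lemma}\label{dual}
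Under Assumptions \ref{asK} and \ref{asC}, system \eqref{adj} has a unique solution. If $(m,x,z)$ solves \eqref{eq} with generator $\kappa_x[t]x+\kappa_z[t]z+g_t$, where $g\in L^2_\F(H)$, and with terminal value $\eta\in L^2$, then
\begin{equation}\label{duality}
h'(m^0)m+\E\int_0^bw(t)\big(\ip{l_x[t]}{x_t}+l_z[t]\cdot z_t\big)dt=\E[\rho\eta]-\E\int_0^b\ip{\psi_t}{g_t}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{main}, the left side of \eqref{duality} is a bounded linear functional of $(\eta,g)\in L^2\times L^2_\F(H)$. Hence exactly one pair $(\rho,\psi)$ satisfies \eqref{duality} for all $(\eta,g)$. It remains to show that this property is equivalent to \eqref{adj}.

The solutions in question are exactly the triples with $x=m\varphi+K*f+Y^z$, where $(m,z,f)\in\R\times\Z\times L^2_\F(H)$ is arbitrary. The corresponding data are $\eta=\ip c{x_b}$ and $g=f-\kappa_x[\cdot]x-\kappa_z[\cdot]z$. In these variables \eqref{duality} reads
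\[
h'(m^0)m+\E\int_0^b\Big(\ip{\psi_t}{f_t}+\big(w(t)l_z[t]-\kappa_z[t]^*\psi_t\big)\cdot z_t\Big)dt
=\E\big[\rho\ip c{x_b}\big]+\E\int_0^b\ip{F_s}{x_s}\,ds .
\]
Insert the formula for $x$ and use
\[
\E\ip{F_s}{Y_s^z}=\E\int_0^s\ip{K(s-t)e}{\nabla_tF_s}\cdot z_t\,dt ,
\]
together with the analogous identity for $\rho$. Since $\E\int_0^bw^{-1}\|F\|^2ds<\infty$, the estimates in Lemma \ref{conv} justify Fubini's theorem. Equating the coefficients of $f$, $z$ and $m$ gives exactly the three lines of \eqref{adj}.
\end{proof}

\begin{theorem}\label{smp}
Let Assumptions \ref{asK} and \ref{asC} hold, and let $u^0$ solve Problem A. Then, for almost every $(t,\omega)$,
\[
\mathcal H(t,v)\le\mathcal H(t,u^0_t)\qquad\text{for all }v\in U .
\]
\end{theorem}

\begin{proof}
Fix $v\in\mathcal U_{ad}$ and put $\Delta\kappa_t=\kappa(t,x_t^0,z_t^0,v_t)-\kappa[t]$. Define $\Delta l_t$ and $\Delta\mathcal H_t$ in the same way. Let $t_0<b$ be a Lebesgue point of both $\|\Delta\kappa_t\|_2$ and $\E\Delta\mathcal H_t$. Let $u^\varepsilon$ equal $v$ on $I_\varepsilon=[t_0,t_0+\varepsilon]$ and $u^0$ elsewhere. Denote the resulting change of the state by $(\delta m,\delta x,\delta z)$. By \eqref{stab},
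\begin{equation}\label{spike}
|\delta m|+\|\delta x\|_\X+\|\delta z\|_\Z\le C\int_{I_\varepsilon}w(t)\|\Delta\kappa_t\|_2\,dt=O(\varepsilon).
\end{equation}

Put $\kappa_x^\varepsilon(t)=\int_0^1\kappa_x(t,x_t^0+\theta\delta x_t,z_t^0+\theta\delta z_t,u_t^\varepsilon)\,d\theta$, and define $\kappa^\varepsilon_z,l^\varepsilon_x,l^\varepsilon_z$ likewise. The change of the state solves the linear problem of Lemma \ref{dual} with $\eta=0$ and
\[
g_t=\mathbf 1_{I_\varepsilon}(t)\Delta\kappa_t+\big(\kappa_x^\varepsilon(t)-\kappa_x[t]\big)\delta x_t+\big(\kappa_z^\varepsilon(t)-\kappa_z[t]\big)\delta z_t .
\]
The operators $\kappa_x$ are self-adjoint, and $\kappa_z$ has a finite-dimensional domain. By strong continuity and dominated convergence, $(\kappa_x^\varepsilon-\kappa_x[\cdot])^*\psi$ and $(\kappa_z^\varepsilon-\kappa_z[\cdot])^*\psi$ tend to zero in $L^2(dt\otimes\PP)$. With \eqref{spike} this gives
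\[
\E\int_0^b\ip{\psi_t}{g_t}\,dt=\E\int_{I_\varepsilon}\ip{\psi_t}{\Delta\kappa_t}\,dt+o(\varepsilon).
\]
By Vitali's theorem, $l_x^\varepsilon\to l_x[\cdot]$ and $l_z^\varepsilon\to l_z[\cdot]$ in $L^2(w\,dt\otimes\PP)$. Using \eqref{spike} and then \eqref{duality}, we obtain
\begin{align*}
0\le\mathcal J(u^\varepsilon)-\mathcal J(u^0)
&=h'(m^0)\delta m+\E\int_0^bw\big(\ip{l_x[t]}{\delta x_t}+l_z[t]\cdot\delta z_t+\mathbf 1_{I_\varepsilon}\Delta l_t\big)dt+o(\varepsilon)\\
&=-\int_{I_\varepsilon}\E\Delta\mathcal H_t\,dt+o(\varepsilon).
\end{align*}
Hence $\E\Delta\mathcal H_t\le0$ for almost every $t$.

Given $\bar v\in U$, apply this to the control that equals $\bar v$ on the set $\{\mathcal H(t,\bar v)>\mathcal H(t,u_t^0)\}$ and $u^0$ elsewhere. It follows that this set is $dt\otimes\PP$-null. Let $\bar v$ run through a countable dense subset of $U$ and use the continuity of $\mathcal H(t,\cdot)$.
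\end{proof}

\section{Backward Linear Quadratic Problem}

Consider the fractional case with $e^{tA}$ positive and $\ip ce>0$. Let $U$ be a separable Hilbert space. We minimize
\begin{equation}\label{lqcost}
\mathcal J(u)=Gm^2+\frac1{\Gamma(\alpha)}\E\int_0^b(b-t)^{\alpha-1}\ip{\Pi_tu_t}{u_t}\,dt
\end{equation}
over $\mathcal U_{ad}$, subject to
\begin{equation}\label{lqstate}
{}^C_0D_t^\alpha x_t=(A+a_t)x_t+\mathsf B_tu_t+e\,\beta_t\cdot z_t+e\,z_t\cdot\frac{dB_t}{dt},\qquad x_0=me,\qquad\ip c{x_b}=\xi .
\end{equation}
Here $G\ge0$ is a number, $\xi\in L^2$, and $a,\beta$ are as in Proposition \ref{apriori}. The operators $\mathsf B_t\in\mathcal L(U,H)$ and $\Pi_t=\Pi_t^*\in\mathcal L(U)$ are strongly progressive and uniformly bounded. We assume that $\Pi_t$ is uniformly positive definite.

\subsection{Adjoint Equation}

Let $(\rho,\psi)$ solve \eqref{adj} for the generator in \eqref{lqstate}, with $l=0$ and $h(m)=m$. This pair depends on neither $u$ nor $\xi$. By \eqref{duality}, the state of \eqref{lqstate} satisfies
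\begin{equation}\label{mform}
m=\E[\rho\xi]-\E\int_0^b\ip{\mathsf B_t^*\psi_t}{u_t}\,dt .
\end{equation}
Strict comparison, applied to indicator functions, shows that $\rho>0$ almost surely. By \eqref{key}, a source $g$ acts on $m$ in the same way as the terminal value $-\int_0^b\ip{\G_t}{g_t}\,dt$. Hence $\psi_t=\E[\rho\,\G_t\,|\,\F_t]\ge0$.

\subsection{Optimal Control}

\begin{theorem}\label{lq}
Put
\[
\Sigma=\Gamma(\alpha)\,\E\int_0^b(b-t)^{1-\alpha}\ip{\Pi_t^{-1}\mathsf B_t^*\psi_t}{\mathsf B_t^*\psi_t}\,dt,\qquad m^0=\frac{\E[\rho\xi]}{1+G\Sigma}.
\]
Under the assumptions of this section, problem \eqref{lqcost}--\eqref{lqstate} has the unique optimal control
\[
u^0_t=\Gamma(\alpha)\,Gm^0\,(b-t)^{1-\alpha}\,\Pi_t^{-1}\mathsf B_t^*\psi_t .
\]
The optimal initial state is $m^0e$, and $\mathcal J(u^0)=G(\E[\rho\xi])^2/(1+G\Sigma)$. If $a=0$, then, with $D$ as in \eqref{gir},
\[
\rho=\frac{D_b}{\ip c{S_\alpha(b)e}},\qquad\psi_t=\frac{(b-t)^{\alpha-1}D_t}{\ip c{S_\alpha(b)e}}\,P_\alpha(b-t)^*c .
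\]
\end{theorem}

\begin{proof}
Give $\mathcal U_{ad}$ the inner product $(u,v)=\E\int_0^bw\ip{\Pi u}v\,dt$, and let $\bar u=w^{-1}\Pi^{-1}\mathsf B^*\psi$. Then $(\bar u,\bar u)=\Sigma<\infty$ and $u^0=Gm^0\bar u$. Formula \eqref{mform} reads $m=\E[\rho\xi]-(\bar u,u)$, so $u^0$ produces $m=m^0$. For every $v\in\mathcal U_{ad}$,
\[
\mathcal J(u^0+v)=G\big(m^0-(\bar u,v)\big)^2+(u^0+v,u^0+v)=G(m^0)^2(1+G\Sigma)+G(\bar u,v)^2+(v,v).
\]
This proves optimality, uniqueness and the formula for the cost.

If $a=0$, then $\G_t=K(b-t)^*c$, $R=1$ and $S=\ip c{S_\alpha(b)e}$. Taking the $\QQ$-expectation in \eqref{key} gives the stated $\rho$ and $\psi$.
\end{proof}

\section*{Conclusion}

For $\alpha\in(\frac12,1)$, the left Caputo derivative supports a backward theory with a single adapted integrand.

$\bullet$ The scalar Lipschitz problem is well posed on every horizon, with strict comparison of initial values. Among the scalar kernels of Assumption \ref{asK}(i), complete positivity is necessary and sufficient for this.

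$\bullet$ The result extends to positive evolution systems with one noise profile and one terminal observation, under Assumptions \ref{asK} and \ref{askappa}. It does not extend to the full terminal state of a general system.

$\bullet$ For these equations, the SMP holds without convexity of the control domain under Assumption \ref{asC}. The backward LQ problem is solved by one adjoint pair that does not depend on the target.

It remains open which systems allow several terminal observations to be prescribed on every horizon.

\end{document}
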